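\documentclass[letterpaper]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{charter}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,enumitem,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bk}{\bar{\kappa}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
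\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large Frank-Wolfe Is Optimal Against Projections in the Wrong Metric}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\begin{abstract}
Adaptive gradient algorithms project onto the constraint set in a data-dependent metric $H$. When this projection is unavailable, it can be approximated by linear minimizations, as in the Frank-Wolfe algorithm, or by Euclidean projections. We determine how much the second oracle helps. If $H$ has condition number $\kappa$ and the set has diameter $D$ in the metric $H$, the optimal worst-case error after $N$ calls is of order $D^2q^{2N}/\min\{N,\sqrt{\kappa}\}$, where $q=(\sqrt{\kappa}-1)/(\sqrt{\kappa}+1)$. With $r=\min\{1/N,\kappa/N^2\}$, the optimal rates for smooth, nonsmooth, and $T$-round online convex optimization are $r$, $r^{1/2}$, and $r^{1/4}+T^{-1/2}$. In an ill-conditioned metric, Frank-Wolfe methods are therefore optimal even among algorithms that compute exact projections. The lower bounds apply to randomized and parallel algorithms. For a metric made of $2\times2$ blocks, they hold even if the oracle can minimize any separable convex function over the set.
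\end{abstract}

\section{Introduction}

Consider a convex program
\begin{align}
 \min_{x\in\cC}f(x)\label{pb}
\end{align}
over a compact convex set $\cC\subset\R^n$, together with a positive definite matrix $H$ in whose norm the problem is well scaled. A gradient method preconditioned by $H$ has to solve, at every iteration, a problem of the form
\begin{align}
 \min_{x\in\cC}\frac12\|x-y\|_H^2.\label{sub}
\end{align}
The main example is AdaGrad \citep{duchi11,mcmahan10}, where $H$ is diagonal and is learned from past gradients. Preconditioning is useful when $H$ is far from a multiple of the identity. Unfortunately, this is also when a Euclidean projection routine for $\cC$ fails to solve~\eqref{sub}. On the nuclear norm ball, for instance, the Euclidean projection takes one singular value decomposition, whereas the entrywise weighted projection is computed iteratively.

There are two ways around this difficulty. \citet{combettes20} run a small number $K$ of Frank-Wolfe iterations \citep{fw56} on~\eqref{sub}, in the spirit of conditional gradient sliding \citep{lan16}. Alternatively, one can run an inner loop of Euclidean projections, as in \citet{melchior19}. The second oracle looks much stronger. It is often more expensive \citep{combettes21}, it provides membership tests and separating hyperplanes, and it yields linear minimization as a limit. It also supports accelerated and linear rates, but these deteriorate with the condition number $\kappa$ of $H$. The $\mathcal{O}(1/N)$ rate of the Frank-Wolfe algorithm (FW) does not depend on $\kappa$. This raises the question of what a projection-free adaptive method gives up: can projections in a metric other than $H$ beat the Frank-Wolfe rate without paying for $\kappa$?

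Existing lower bounds do not answer it. The $\Omega(1/N)$ bound of \citet{jaggi13} and \citet{lan13} concerns linear minimization only. So do the recent bounds for strongly convex and smooth sets \citep{grimmer26,pokutta26a,pokutta26b} and for online learning \citep{aggarwal26,weibel26}. Lower bounds that allow proximal steps, such as those of \citet{arjevani15} and \citet{woodworth16}, measure the problem in the norm of the oracle, in which projections give the rate $\mathcal{O}(1/N^2)$ for~\eqref{pb}.

\paragraph{Contributions.} We show that the answer is no, and we find the optimal dependence on $N$ and $\kappa$ up to universal constants (Table~\ref{table}). In each setting there is a threshold below which exact projections are worth no more than linear minimizations. For Euclidean projections, the lower bounds hold for every matrix $H$ with sufficiently many large and small eigenvalues. For a matrix made of $2\times2$ blocks, they hold against an oracle that minimizes an arbitrary separable convex function over $\cC$, and in particular against exact AdaGrad steps in adaptively chosen diagonal metrics. The algorithm may know $f$ completely, randomize, and make parallel queries. These lower bounds are the main contribution. The matching upper bounds are assembled from known methods.

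\begin{table}[h]
\caption{Minimax rates with $N$ projections or linear minimizations. The constants $D$, $L$, and $G$ are measured in the metric $H$, and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.}
\label{table}
\centering
\begin{tabular}{llll}
\toprule
\textbf{Problem}&\textbf{Threshold}&\textbf{Below (Frank-Wolfe)}&\textbf{Above}\\
\midrule
Subproblem~\eqref{sub}&$N=\sqrt\kappa$&$D^2/N$&$D^2q^{2N}/\sqrt\kappa$\\
Smooth objective&$N=\kappa$&$LD^2/N$&$\kappa LD^2/N^2$\\
Lipschitz objective&$N=\kappa$&$GD/\sqrt N$&$\sqrt\kappa\,GD/N$\\
Regret, $K$ calls per round&$KT=\kappa$&$GD\sqrt T\,(1+(T/K)^{1/4})$&$GD\sqrt T\,(1+\kappa^{1/4}/\sqrt K)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline.} Section~\ref{sec:prelim} defines the oracle model and recalls the classical rates. Section~\ref{sec:main} explains the construction, gives the algorithm, and states the results. Section~\ref{sec:final} discusses their limits. The proofs are in Appendix~\ref{apx}.

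\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and definitions}

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_H\coloneqq\sqrt{\ip{x}{Hx}}$, and $\proj_\cC$ for the Euclidean projection onto $\cC$. The set $\cC$ has diameter at most $D$ in the norm $\|\cdot\|_H$, and $f^*\coloneqq\min_\cC f$. For $L>0$ and $\mu\in[0,L]$, a differentiable function $f\colon\R^n\to\R$ is \emph{$(\mu,L)$-regular} if for all $x,y\in\R^n$,
\begin{align*}
 \frac\mu2\|y-x\|_H^2\leq f(y)-f(x)-\ip{\nabla f(x)}{y-x}\leq\frac L2\|y-x\|_H^2.
\end{align*}
It is \emph{$G$-Lipschitz}, differentiable or not, if $|f(y)-f(x)|\leq G\|y-x\|_H$. For a convex function $\psi$, the point $\prox_\psi(w)$ is the minimizer of $\psi+\frac12\|\cdot-w\|^2$. The symbols $\mathcal{O}$, $\Omega$, and $\Theta$ hide universal constants only. Throughout, $\kappa\geq2$, $N\geq1$, and
\begin{align*}
 r_N\coloneqq\frac{\kappa}{(N+1)(N+1+\kappa)}=\Theta\left(\min\left\{\frac1N,\frac{\kappa}{N^2}\right\}\right).
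\end{align*}

\subsection{Oracles for the constraint set}

Let $\cF$ be a family of real-valued convex functions on $\R^n$. An \emph{$\cF$-oracle} for $\cC$ is a map that sends each query $\varphi\in\cF$ to a minimizer of $\varphi$ over $\cC$. We have two families in mind:
\begin{align*}
 \cF_{\mathrm{euc}}&\coloneqq\{x\mapsto\ip cx+\lambda\|x\|^2\mid c\in\R^n,\ \lambda\geq0\},\\
 \cF_{\mathrm{sep}}&\coloneqq\Big\{x\mapsto\textstyle\sum_{i=1}^n\varphi_i(x_i)\;\Big|\;\varphi_i\colon\R\to\R\text{ convex}\Big\}.
\end{align*}
The first gives linear minimizations and Euclidean projections. The second also gives projections in all diagonal metrics, and mirror steps for all real-valued separable mirror maps.

An \emph{instance} consists of a set $\cC$, a start point $x_0\in\cC$, and an $\cF$-oracle for $\cC$. An algorithm knows $H$, $D$, $x_0$, and the whole objective $f$, and it learns about $\cC$ only through the oracle. Its computations are unrestricted, apart from measurability. A \emph{call} is a batch of at most $P$ simultaneous queries. All our upper bounds use $P=1$.

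The next definition says that two subspaces are nearly parallel for $H$, although the oracle treats them as unrelated.

\begin{definition}
\label{def:mis}
The matrix $H$ is \emph{$(\kappa,d)$-misaligned} with $\cF$ if there are two $H$-orthonormal families $e_1,\ldots,e_d$ and $\tilde e_1,\ldots,\tilde e_d$ such that
\begin{enumerate}[label=(\roman*)]
 \item $\ip{e_i}{H\tilde e_i}\geq(\kappa-1)/(\kappa+1)$ for all $i$, and $\ip{e_i}{H\tilde e_j}=0$ for $i\neq j$,
 \item $\varphi(x+y)=\varphi(x)+\varphi(y)-\varphi(0)$ for all $\varphi\in\cF$, $x\in\spn\{e_i\}$, and $y\in\spn\{\tilde e_i\}$.
\end{enumerate}
\end{definition}

\begin{example}
\label{ex:euc}
Let $H$ have eigenvalues $\lambda_1\leq\cdots\leq\lambda_n$ and orthonormal eigenvectors $g_1,\ldots,g_n$. If
\begin{align*}
 \kappa_d(H)\coloneqq\lambda_{n+1-d}/\lambda_d\geq\kappa,
\end{align*}
then $H$ is $(\kappa,d)$-misaligned with $\cF_{\mathrm{euc}}$. Indeed, take $e_i$ and $\tilde e_i$ to be the $H$-normalizations of $g_{n+1-i}+g_i$ and $g_{n+1-i}-g_i$. Their spans are orthogonal, and $\ip{e_i}{H\tilde e_i}=(\lambda_{n+1-i}-\lambda_i)/(\lambda_{n+1-i}+\lambda_i)$. For AdaGrad, this is the situation of $d$ frequent features and $d$ rare ones.
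\end{example}

\begin{example}
\label{ex:sep}
Let $H$ be block diagonal with $d$ blocks equal to $\frac12\left(\begin{smallmatrix}\kappa+1&\kappa-1\\\kappa-1&\kappa+1\end{smallmatrix}\right)$. Its eigenvalues are $1$ and $\kappa$. The odd and even coordinate vectors, normalized, show that $H$ is $(\kappa,d)$-misaligned with $\cF_{\mathrm{sep}}$.
\end{example}

The upper and lower bounds use the following assumptions, respectively.
\begin{enumerate}
 \item[(U)] $\cF\supseteq\cF_{\mathrm{euc}}$ and $I\preceq H\preceq\kappa I$.
 \item[(L)] $H$ is $(\kappa,d)$-misaligned with $\cF$ for some $d\geq d_0$.
\end{enumerate}
For deterministic algorithms making $N$ calls with $P=1$, the threshold is $d_0=\mathcal{O}(N\ln(N+1))$. For randomized algorithms and any $P$, it is polynomial in $N$, $\ln(2P)$, and $q^{-N}$. Here $q$ is the linear rate in the statement at hand, and $q=1$ if there is none. Both assumptions hold in Example~\ref{ex:sep} for $d\geq d_0$. They also both hold for $\cF_{\mathrm{euc}}$ when the extreme eigenvalues of $H$ are $1$ and $\kappa$ and have multiplicity at least $d_0$.

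\subsection{Frank-Wolfe and projected gradient algorithms}

Under (U), a $(\mu,L)$-regular function is $\mu$-strongly convex and $\kappa L$-smooth in the Euclidean norm, and the Euclidean diameter of $\cC$ is at most $D$. The classical guarantees then read as follows.

\begin{fact}
\label{fact}
Assume \textup{(U)} and let $f$ be $(\mu,L)$-regular. Starting from $x_0\in\cC$ and using $k\geq1$ calls, one can find $x\in\cC$ such that $f(x)-f^*$ is at most
\begin{enumerate}[label=\textup{(\roman*)}]
 \item $2LD^2/(k+2)$, by FW \citep[Theorem~1]{jaggi13},
 \item $2\kappa LD^2/(k+1)^2$, by FISTA \citep[Theorem~10.34]{beck17},
 \item $2\big(1-\sqrt{\mu/(\kappa L)}\big)^k(f(x_0)-f^*)$ if $\mu>0$, by V-FISTA \citep[Theorem~10.42]{beck17}.
\end{enumerate}
\end{fact}

\section{Optimization with projections in the wrong metric}
\label{sec:main}

\subsection{Our approach}

A natural candidate for a hard set is a hidden linear subspace, since~\eqref{sub} is then an ill-conditioned linear system. The set must have small diameter in the metric $H$, however. If we intersect the subspace with an $H$-ball, a single linear minimization returns the direction of the solution. We therefore need a set whose boundary does not give the oracle access to $H$.

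By misalignment, we can work with pairs $x=(x',x'')\in\R^d\times\R^d$ such that
\begin{align*}
 \|x\|_H^2=\|x'+x''\|^2+\kappa\|x''-x'\|^2
\end{align*}
and every query has the form $\varphi_1(x')+\varphi_2(x'')$. Take hidden orthonormal vectors $u_0,\ldots,u_m$ and the simplex with vertices
\begin{align*}
 v_j=(u_0+\cdots+u_{j-1},\;u_0+\cdots+u_j),\qquad0\leq j\leq m.
\end{align*}
Since $v_j''-v_j'=u_j$, the heavy part of $H$ sees the regular simplex of \citet{jaggi13} and \citet{lan13}, on which a good solution has to mix many vertices. The oracle sees something else. The vector $u_t$ enters the second block at $v_t$, and it enters the first block only at $v_{t+1}$. A query that is chosen before $u_t$ is known, and that does not compare the blocks, should thus have no reason to go beyond $v_t$. Each call should reveal one vertex. The squared $H$-diameter is $\mathcal{O}(m+\kappa)$, which explains the form of $r_N$. Giving the edges geometric weights produces the worst-case quadratic of \citet{nesterov04} and the linear rate.

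Two difficulties remain. First, a random query is slightly correlated with every hidden vector, and it can be scaled up at will. We counter this by replacing the vertices with small balls of decreasing radii. This is a dual form of the offsets of \citet{nemirovski94}, which we combine with random frames as in \citet{woodworth16}. Second, the two blocks do interact through the constraint, so the gradient of $\varphi_1$ at the answer depends on $u_t$. We show that it lies, after scaling, on one of a low-dimensional family of proximal paths, and that such paths have covering numbers independent of the dimension. For deterministic algorithms, the Borsuk-Ulam theorem replaces this step and requires a much smaller dimension.

\subsection{The algorithm}

For a $(\mu,L)$-regular objective, let
\begin{align}
 \sigma\coloneqq\sqrt{\kappa L/\mu},\qquad q\coloneqq\frac{\sigma-1}{\sigma+1},\qquad\ell\coloneqq\min\{N+1,\sigma\},\label{param}
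\end{align}
with $\sigma=+\infty$ and $q=1$ if $\mu=0$. Algorithm~\ref{algo} spends about $\sigma$ calls on the better of FW and FISTA. It then switches to Peaceman-Rachford splitting \citep{lions79}, which contracts at the rate $q$ \citep{giselsson17}. Averaging the last $\lceil\sigma\rceil$ projections turns this contraction into a bound on the objective without losing a power of $\sigma$. Line~\ref{line:prox} does not involve $\cC$. For the AdaGrad subproblem, it is a diagonal linear system.

\begin{algorithm}[h]
\caption{Warm-started splitting}
\label{algo}
\begin{algorithmic}[1]
\REQUIRE Start point in $\cC$, number of calls $N$.
\STATE $k\leftarrow\lceil\sigma\rceil$ if $N\geq2\lceil\sigma\rceil$, and $k\leftarrow N$ otherwise
\STATE $x_0\leftarrow$ the result of $k$ steps of FW if $k+1\leq\kappa$, and of FISTA otherwise\label{line:warm}
\STATE \textbf{if} $k=N$ \textbf{then return} $x_0$
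\STATE $\gamma\leftarrow1/(\mu\sigma)$
\FOR{$t=0$ \textbf{to} $N-k-1$}
\STATE $z_t\leftarrow\proj_\cC(x_t-\gamma\nabla f(x_t))$
\STATE $x_{t+1}\leftarrow\prox_{\gamma f}(2z_t-x_t+\gamma\nabla f(x_t))$\label{line:prox}
\ENDFOR
\STATE \textbf{return} the average of the last $k$ points $z_t$
\end{algorithmic}
\end{algorithm}

\subsection{Smooth objectives and the AdaGrad subproblem}

\begin{theorem}
\label{th:smooth}
Let $0\leq\mu\leq L$, let $q$ and $\ell$ be as in~\eqref{param}, and let
\begin{align*}
 \epsilon_N\coloneqq LD^2\,\frac{\kappa}{\ell(\ell+\kappa)}\,q^{2N}.
\end{align*}
\begin{enumerate}[label=\textup{(\roman*)}]
 \item Under \textup{(U)}, for every instance and every $(\mu,L)$-regular $f$, Algorithm~\ref{algo} returns $\hat x\in\cC$ with $f(\hat x)-f^*=\mathcal{O}(\epsilon_N)$.
 \item Under \textup{(L)}, there is a $(\mu,L)$-regular quadratic form $f$ with the following property. For every algorithm making $N$ calls, there is an instance on which its output $\hat x\in\R^n$ satisfies
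 \begin{align*}
  \mathsf{E}\Big[\min_{x\in\cC}\Big\{f(x)-f^*+\frac L2\|x-\hat x\|_H^2\Big\}\Big]=\Omega(\epsilon_N).
 \end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
The minimum in (ii) is at most $f(\hat x)-f^*$ when $\hat x\in\cC$. It is always at most $\frac L2\|\hat x-x^*\|_H^2$ for a minimizer $x^*$, so giving up exact feasibility does not help. For $\mu=0$ we have $\epsilon_N=LD^2r_N$, and FW is minimax optimal for all $N\leq\kappa$.
\end{remark}

The case $\mu=L=1$ is the subproblem~\eqref{sub}. There $\ell\leq\sqrt\kappa$, so $\kappa/(\ell+\kappa)\in[1/2,1]$.

\begin{corollary}
\label{cor}
Assume \textup{(U)} and \textup{(L)}. The minimax error for~\eqref{sub} after $N$ calls is
\begin{align*}
 \Theta\left(\frac{D^2}{\min\{N,\sqrt\kappa\}}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2N}\right).
\end{align*}
This holds for the objective gap of a feasible output, and for the squared $H$-distance from an arbitrary output to the solution. The lower bound needs only \textup{(L)}.
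\end{corollary}

\subsection{Lipschitz objectives}

\begin{theorem}
\label{th:lip}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
 \item Under \textup{(U)}, for every instance and every convex $G$-Lipschitz $f$, $N$ calls suffice to find $\hat x\in\cC$ with $f(\hat x)-f^*=\mathcal{O}(GD\sqrt{r_N})$.
 \item Under \textup{(L)}, there is a convex $G$-Lipschitz $f$ such that, for every algorithm making $N$ calls, there is an instance with
 \begin{align*}
  \mathsf{E}\Big[\min_{x\in\cC}\{f(x)-f^*+G\|x-\hat x\|_H\}\Big]=\Omega(GD\sqrt{r_N}).
 \end{align*}
\end{enumerate}
\end{theorem}

The upper bound is obtained by Moreau smoothing, as in \citet{thekumparampil20}.

\subsection{Online learning}

In each round $t=1,\ldots,T$, the learner makes $K\geq1$ calls, plays $x_t\in\cC$, and then sees a convex $G$-Lipschitz loss $f_t$. Its regret is $\sum_tf_t(x_t)-\min_{x\in\cC}\sum_tf_t(x)$. If it could solve~\eqref{sub} exactly, online gradient descent would have regret $\mathcal{O}(GD\sqrt T)$.

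\begin{theorem}
\label{th:online}
Let $N\coloneqq KT$ and $R\coloneqq GD\big(\sqrt T+Tr_N^{1/4}\big)$.
\begin{enumerate}[label=\textup{(\roman*)}]
 \item Under \textup{(U)}, a deterministic learner using one subgradient per round has regret $\mathcal{O}(R)$.
 \item Under \textup{(L)}, for every learner there are an instance and a fixed sequence of linear $G$-Lipschitz losses on which its expected regret is $\Omega(R)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The $T^{3/4}$ regret of online Frank-Wolfe is due to \citet{hazan12}. For linear minimization alone, its optimality and the trade-off with $K$ were established by \citet{aggarwal26} and \citet{weibel26}. Theorem~\ref{th:online} shows that exact projections leave this trade-off unchanged when $\kappa\geq KT$, and it gives the trade-off for all smaller $\kappa$.
\end{remark}

\subsection{Practical consequences}

Suppose that $\cC$ is available only as a black box. By Corollary~\ref{cor} and Example~\ref{ex:euc}, running $K$ steps of FW on the AdaGrad subproblem, as \citet{combettes20} do, is optimal up to a constant whenever $K^2\leq\kappa_{d_0}(H)$. This remains so if a Euclidean projection costs no more than a linear minimization. With a larger budget, it is enough to switch to projections after about $\sqrt\kappa$ calls. By Theorem~\ref{th:online}, matching the regret of exact preconditioned steps takes $\Theta(\min\{\sqrt\kappa,T\})$ calls per round. Since the offline lower bounds give $f$ to the algorithm, they also apply to stochastic and finite-sum methods, whatever their batch-sizes.

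\section{Final remarks}
\label{sec:final}

The Frank-Wolfe rate is usually seen as the price of avoiding projections. We have shown that it is also the price of projecting in a metric that does not fit the problem, and we have determined how this price varies with the mismatch.

The results are worst-case statements about black-box sets. They do not exclude direct solvers for~\eqref{sub} on a particular set, such as the $\ell_1$-ball. For a general matrix $H$, the lower bounds involve $\kappa_{d_0}(H)$ and the upper bounds involve the full condition number, so the cost of a few outlying eigenvalues remains open. We also do not know whether the randomized lower bounds hold in dimension nearly linear in $N$, as the deterministic ones do.

\appendix

\section{Proofs}
\label{apx}

We will use that $s\mapsto((s-1)/(s+1))^s$ is increasing on $(1,+\infty)$, since its logarithm is $-2\sum_{j\geq0}s^{-2j}/(2j+1)$. It exceeds $1/13$ at $s=\sqrt2$, equals $1/9$ at $s=2$, and is always below $e^{-2}$.

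\subsection{The algorithm}

\begin{proof}[Proof of Theorem~\ref{th:smooth}(i)]
By Fact~\ref{fact}(i)--(ii), the point computed in Line~\ref{line:warm} satisfies
\begin{align}
 f(x_0)-f^*\leq4LD^2r_k.\label{warm}
\end{align}
If $\mu>0$, then $\sigma\geq\sqrt2$ and $q^{4\lceil\sigma\rceil}\geq q^{8\sigma}\geq13^{-8}$. Hence, when $k=N$, we have $q^{2N}=\Omega(1)$, and the claim follows from $\ell\leq N+1$. Otherwise $k=\lceil\sigma\rceil$ and $\ell=\sigma$. By~\eqref{warm}, it then suffices to prove
\begin{align}
 f(\hat x)-f^*\leq12q^{2S}(f(x_0)-f^*),\qquad\text{where }S\coloneqq N-2k.\label{goal}
\end{align}

Let $x^*$ be the minimizer of $f$ over $\cC$, $g^*\coloneqq\nabla f(x^*)$, and $\Lambda\coloneqq\kappa L=\mu\sigma^2$. The function $h(x)\coloneqq f(x)-f^*-\ip{g^*}{x-x^*}$ is $\mu$-strongly convex and $\Lambda$-smooth in the Euclidean norm, and its minimum over $\R^n$ is $h(x^*)=0$. Put
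\begin{align*}
 a_t\coloneqq x_t-x^*,\qquad b_t\coloneqq\gamma\nabla h(x_t),\qquad\pi_t\coloneqq z_t-x^*,\qquad E_t\coloneqq\|a_t+b_t\|^2.
\end{align*}
Line~\ref{line:prox} reads
\begin{align}
 a_{t+1}+b_{t+1}=2\pi_t-(a_t-b_t).\label{pr}
\end{align}
The optimality condition of the projection, tested at $x^*$, gives
\begin{align*}
 4\gamma\ip{g^*}{\pi_t}\leq4\ip{a_t-b_t-\pi_t}{\pi_t}=\|a_t-b_t\|^2-E_{t+1}.
\end{align*}
Therefore
\begin{align}
 4\gamma\ip{g^*}{\pi_t}+4\ip{a_t}{b_t}\leq E_t-E_{t+1},\label{energy}
\end{align}
and $\ip{g^*}{\pi_t}\geq0$ because $z_t\in\cC$. By \citet[Theorem~2.1.12]{nesterov04},
\begin{align*}
 (\mu+\Lambda)\ip{\nabla h(x_t)}{a_t}\geq\mu\Lambda\|a_t\|^2+\|\nabla h(x_t)\|^2.
\end{align*}
This says $(1+\sigma^2)\ip{a_t}{b_t}\geq\sigma(\|a_t\|^2+\|b_t\|^2)$, or equivalently $4\ip{a_t}{b_t}\geq(1-q^2)E_t$. Thus $E_{t+1}\leq q^2E_t$. Both $\|a_0\|^2$ and $\|b_0\|^2$ are at most $2h(x_0)/\mu$, and $h(x_0)\leq f(x_0)-f^*$, so
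\begin{align}
 \mu E_S\leq8q^{2S}(f(x_0)-f^*).\label{ES}
\end{align}

Let $\bar x$ be the average of $x_S,\ldots,x_{S+k-1}$. We sum~\eqref{energy} over these indices and use $\gamma h(x_t)\leq\ip{a_t}{b_t}$ and convexity:
\begin{align*}
 \ip{g^*}{\hat x-x^*}+h(\bar x)\leq\frac{E_S}{4\gamma k}\leq\frac{\mu E_S}4.
\end{align*}
By~\eqref{pr}, $2(z_t-x_t)=(a_{t+1}+b_{t+1})-(a_t+b_t)$. This telescopes to $\|\hat x-\bar x\|\leq\sqrt{E_S}/k$, so $\Lambda\|\hat x-\bar x\|^2\leq\mu E_S$. Smoothness and $\|\nabla h\|^2\leq2\Lambda h$ give $h(\hat x)\leq2h(\bar x)+\Lambda\|\hat x-\bar x\|^2$. Hence
\begin{align*}
 f(\hat x)-f^*=\ip{g^*}{\hat x-x^*}+h(\hat x)\leq\tfrac32\mu E_S,
\end{align*}
and~\eqref{goal} follows from~\eqref{ES}.
\end{proof}

\subsection{The hard sets}

For $x=(x',x'')\in\R^d\times\R^d$, let $Ax\coloneqq x'+x''$ and $Bx\coloneqq x''-x'$, so that $\|Ax\|^2+\|Bx\|^2=2\|x\|^2$. A function is \emph{split} if it has the form $\varphi_1(x')+\varphi_2(x'')$ with $\varphi_1,\varphi_2\colon\R^d\to\R$ convex.

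\begin{lemma}
\label{lem:coord}
Let $H$ be $(\kappa,2d)$-misaligned with $\cF$ and let $\bk\in[1,\kappa]$. There is an injective linear map $J\colon\R^d\times\R^d\to\R^n$ such that $\varphi\circ J$ is split for all $\varphi\in\cF$ and
\begin{align*}
 \|Jx\|_H^2=\|Ax\|^2+\bk\|Bx\|^2.
\end{align*}
\end{lemma}

\begin{proof}
For $i\leq d$, choose an $H$-unit vector $\bar e_i\in\spn\{\tilde e_i,\tilde e_{d+i}\}$ with $\ip{e_i}{H\bar e_i}=(\bk-1)/(\bk+1)$. It exists by the intermediate value theorem. The $\bar e_i$ are $H$-orthonormal, and $\ip{e_i}{H\bar e_j}=0$ for distinct $i,j\leq d$. Let $Jx\coloneqq\sqrt{\bk+1}\sum_{i\leq d}(x_i'e_i-x_i''\bar e_i)$. Then $\varphi\circ J$ is split by Definition~\ref{def:mis}(ii), and
\begin{align*}
 \|Jx\|_H^2=(\bk+1)(\|x'\|^2+\|x''\|^2)-2(\bk-1)\ip{x'}{x''}=\|Ax\|^2+\bk\|Bx\|^2.
\end{align*}
In particular, $J$ is injective.
\end{proof}

From now on we identify $\R^d\times\R^d$ with the range of $J$, place $\cC$ in it, and allow all split queries. The norm $\|\cdot\|$ and the inner product refer to $\R^d\times\R^d$. Dilations preserve split functions, so it suffices to prove each lower bound for one convenient value of $D$.

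Fix $m>N$, weights $1=\alpha_0\geq\cdots\geq\alpha_m>0$, and $\eta\in[0,1/(4m)]$. Let $\rho\coloneqq4\eta m$ and $\rho_j\coloneqq\rho-2\eta j\in[\rho/2,\rho]$ for $0\leq j\leq m$. Let $u_0,\ldots,u_m\in\R^d$ be an orthonormal frame. For a sequence $s$ with $s_0=1$ and $s_i=0$ for $i>m$, define
\begin{align*}
 x(s)\coloneqq\Big(\sum_{i=1}^ms_iu_{i-1},\ \sum_{i=0}^ms_iu_i\Big).
\end{align*}
Then
\begin{align}
 Ax(s)=\sum_{i=0}^m(s_i+s_{i+1})u_i,\qquad Bx(s)=\sum_{i=0}^m(s_i-s_{i+1})u_i.\label{AB}
\end{align}
With $\mathcal{B}$ the Euclidean unit ball of $\R^d\times\R^d$, let
\begin{align*}
 v_j\coloneqq x(\alpha_0,\ldots,\alpha_j,0,\ldots),\qquad
 \cC_t\coloneqq\conv\bigcup_{j\leq t}(v_j+\rho_j\mathcal{B}),\qquad
 \cC\coloneqq\cC_m,\qquad x_0\coloneqq v_0.
\end{align*}
The set $\cC_t$ depends only on $u_0,\ldots,u_t$. Every $x\in\cC$ can be written as
\begin{align}
 x=x(s)+e\quad\text{with}\quad x(s)\in\conv\{v_0,\ldots,v_m\}\quad\text{and}\quad\|e\|\leq\rho,\label{decomp}
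\end{align}
and then $\|e\|_H\leq\sqrt{2\bk}\rho$. Since the weights are nonincreasing, \eqref{AB} gives
\begin{align}
 \|Av_j\|^2\leq4\sum_{i=0}^m\alpha_i^2,\qquad\|Bv_j\|\leq1.\label{size}
\end{align}

The oracle breaks ties as follows. Given $\varphi$, it finds the least $j$ with $\min_{\cC_j}\varphi=\min_\cC\varphi$ and returns the minimizer of $\varphi$ over $\cC_j$ of least Euclidean norm. The \emph{$t$-truncated oracle} applies the same rule with $\cC_t$ in place of $\cC$. The two oracles agree whenever $\min_{\cC_t}\varphi=\min_\cC\varphi$.

A point $x\in\cC_t$ minimizes $\varphi$ over $\cC_t$ if and only if it maximizes $\ip\theta\cdot$ over $\cC_t$ for some $\theta=(\theta',\theta'')\in-\partial\varphi(x)$. We call such a $\theta$ a \emph{certificate} for $\varphi$ on $\cC_t$.

\begin{lemma}
\label{lem:cert}
Let $\theta$ be a certificate for $\varphi$ on $\cC_t$ such that
\begin{align}
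 \ip{\theta'}{u_i}\leq\eta\|\theta\|\quad(t\leq i\leq m),\qquad
 \ip{\theta''}{u_i}\leq\eta\|\theta\|\quad(t<i\leq m).\label{cert}
\end{align}
Then $\min_{\cC_t}\varphi=\min_\cC\varphi$.
\end{lemma}

\begin{proof}
Let $x$ be the corresponding minimizer and let $j>t$. Since $v_j-v_t=\sum_{i=t+1}^j\alpha_i(u_{i-1},u_i)$,
\begin{align*}
 \ip\theta{v_j}+\rho_j\|\theta\|\leq\ip\theta{v_t}+(2\eta(j-t)+\rho_j)\|\theta\|=\ip\theta{v_t}+\rho_t\|\theta\|\leq\ip\theta x.
\end{align*}
Thus $x$ maximizes $\ip\theta\cdot$ over $\cC$, so it minimizes $\varphi$ over $\cC$.
\end{proof}

The delicate condition in~\eqref{cert} is the one on $\ip{\theta'}{u_t}$, because $\theta$ depends on $u_t$. The next lemma will control it.

\begin{lemma}
\label{lem:net}
Let $\psi\colon\R^d\to\R$ be convex, let $W$ be the centered ball of radius $\sqrt m$ in a subspace of dimension at most $m$, and let $0<\epsilon\leq\rho\leq1$. There is a set $\cN$ of at most $(3\sqrt m/\epsilon)^m\cdot5\rho^2/\epsilon^2$ vectors, each of norm at most $2\rho$, with the following property. If $w\in W$, $\tau>0$, and $\prox_{\tau\psi}(w)-w$ has norm at most $\rho$, then this vector is within distance $2\epsilon$ of $\cN$.
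\end{lemma}

\begin{proof}
Fix $w$ and let $z(\tau)\coloneqq\prox_{\tau\psi}(w)-w$, so that $-z(\tau)/\tau\in\partial\psi(w+z(\tau))$. Let $\tau_1<\tau_2$ and $\Delta\coloneqq z(\tau_2)-z(\tau_1)$. Monotonicity of $\partial\psi$ gives
\begin{align*}
 (1/\tau_1-1/\tau_2)\ip{z(\tau_1)}\Delta\geq\|\Delta\|^2/\tau_2\geq0.
\end{align*}
Hence $\|\Delta\|^2\leq\|z(\tau_2)\|^2-\|z(\tau_1)\|^2$. Two points of the path with the same value of $\lfloor\|z\|^2/\epsilon^2\rfloor$ are therefore within distance $\epsilon$. So the points of the path of norm at most $2\rho$ have an $\epsilon$-net, chosen among them, of size at most $1+4\rho^2/\epsilon^2\leq5\rho^2/\epsilon^2$.

Let $\cN$ be the union of these nets as $w$ ranges over an $\epsilon$-net of $W$ of size at most $(3\sqrt m/\epsilon)^m$. For each $\tau$, the map $w\mapsto\prox_{\tau\psi}(w)-w$ is $1$-Lipschitz. Moving $w$ to the net thus changes the vector by at most $\epsilon$ and leaves its norm at most $2\rho$, which proves the claim.
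\end{proof}

We now give the algorithm extra information. It is told $u_0$ at the start. For $t=1,\ldots,N$, it makes a call consisting of split queries, receives the answers together with $u_t$, and announces a vector $y_t\in\R^d$. We say that it is \emph{confined} if
\begin{align*}
 |\ip{y_t}{u_i}|\leq\eta\|y_t\|\qquad\text{for all }1\leq t\leq N\text{ and }t<i\leq m.
\end{align*}

\begin{lemma}
\label{lem:chain}
There is a universal constant $c$ such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
 \item Let $\eta>0$ and $d\geq c\eta^{-2}(m\ln(1/\eta)+\ln P)$. For a uniformly random frame, every randomized algorithm is confined with probability at least $9/10$.
 \item Let $\eta=0$, $P=1$, and $d\geq5m$. Every deterministic algorithm is confined for some frame.
\end{enumerate}
\end{lemma}

\begin{proof}
In the \emph{truncated run}, call $t$ is answered by the $t$-truncated oracle. Fix the random seed of the algorithm. In this run, the queries of call $t$ are functions of $u_0,\ldots,u_{t-1}$, and their answers and $y_t$ are functions of $u_0,\ldots,u_t$. If every query of the truncated run has a certificate satisfying~\eqref{cert}, then the true run coincides with it, by Lemma~\ref{lem:cert} and induction on $t$. It thus suffices to establish~\eqref{cert} and confinement in the truncated run.

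(i) Consider a query $\varphi=\varphi_1+\varphi_2$ of call $t$ and its answer $x$. Let $\theta$ be the certificate of least norm at $x$, which is a function of $u_0,\ldots,u_t$. If $\theta=0$, then~\eqref{cert} holds. Otherwise, write $x$ as a convex combination of points of the balls $v_j+\rho_j\mathcal{B}$, $j\leq t$. Each point with positive weight maximizes $\ip\theta\cdot$ over its ball. Therefore
\begin{align*}
 x=v+\tau\theta,\qquad\text{with}\quad v\in\conv\{v_0,\ldots,v_t\}\quad\text{and}\quad\rho/2\leq\tau\|\theta\|\leq\rho.
\end{align*}
Since $-\theta'\in\partial\varphi_1(x')$, the first block of this identity says that
\begin{align*}
 \tau\theta'=\prox_{\tau\varphi_1}(v')-v'.
\end{align*}
Moreover, $v'\in\spn\{u_0,\ldots,u_{t-1}\}$ and $\|v'\|\leq\sqrt m$. Apply Lemma~\ref{lem:net} with this subspace, $\psi=\varphi_1$, and $\epsilon=\eta\rho/8=\eta^2m/2$. We obtain a set $\cN$ of size $\eta^{-\mathcal{O}(m)}$ that depends only on $u_0,\ldots,u_{t-1}$, and $\tau\theta'$ is within distance $2\epsilon$ of it.

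Consider the inequalities $|\ip z{u_i}|\leq\eta\|z\|/8$ for the following pairs, over all calls $t$ and all their queries:
\begin{align*}
 z\in\cN\text{ and }i=t;\qquad z\in\{\theta',\theta'',y_t\}\text{ and }t<i\leq m.
\end{align*}
In each pair, $z$ is a function of $u_0,\ldots,u_j$ for some $j<i$. Conditionally on these vectors, $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-m\geq d/2$. A uniform unit vector $u$ of $\R^k$ satisfies $|\ip zu|>a\|z\|$ with probability at most $2e^{-ka^2/2}$ \citep[Lemma~2.2]{ball97}. Each inequality thus fails with probability at most $2e^{-d\eta^2/256}$. There are at most $P\eta^{-\mathcal{O}(m)}$ of them, so for $c$ large enough they all hold with probability at least $9/10$. In that event,
\begin{align*}
 |\ip{\tau\theta'}{u_t}|\leq\frac\eta8\cdot2\rho+2\epsilon=\frac{\eta\rho}2\leq\eta\tau\|\theta\|.
\end{align*}
The remaining conditions in~\eqref{cert}, as well as confinement, follow directly from the listed inequalities.

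(ii) We choose the frame during the run, starting from any unit vector $u_0$. Let $V_t$ be the orthogonal complement of $u_0,\ldots,u_{t-1}$ and of the vectors $\theta_j',\theta_j'',y_j$ from the calls $j<t$, where $\theta_j$ is the certificate selected below. Then $\dim V_t\geq5m-t-3(t-1)\geq t+1$. For $t>N$, let $u_t$ be any unit vector of $V_t$. For $t\leq N$, we claim that there are a unit vector $u_t\in V_t$ and a certificate $\theta_t$ for the $t$-th query $\varphi$ on the resulting set $\cC_t$ such that $\ip{\theta_t'}{u_t}\leq0$. Given the claim, confinement and all other conditions in~\eqref{cert} hold by orthogonality.

Suppose first that $\varphi$ is differentiable and strictly convex. Since $\rho=0$, the set $\cC_t$ is the image under $s\mapsto x(s)$ of a simplex of sequences that does not depend on $u_t$. For each choice $u_t=u$, the minimizer has unique coordinates $(s_1,\ldots,s_t)\in\R^t$, and they depend continuously on $u$. Restrict $u$ to the unit sphere of a $(t+1)$-dimensional subspace of $V_t$. By the Borsuk-Ulam theorem, some pair $u,-u$ gives the same coordinates. The first block $x'=\sum_{i=1}^ts_iu_{i-1}$ is then the same for both choices, and so is $\theta'=-\nabla\varphi_1(x')$. One of the two signs satisfies $\ip{\theta'}{u_t}\leq0$.

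For a general $\varphi$, apply this argument to $\varphi^\epsilon+\epsilon\|\cdot\|^2$, where $\varphi^\epsilon$ is the Moreau envelope with parameter $\epsilon$. This function is split, differentiable, and strictly convex. The gradient $\xi=\nabla\varphi^\epsilon(x)$ belongs to $\partial\varphi(x-\epsilon\xi)$, and it is bounded on bounded sets uniformly in $\epsilon$. As $\epsilon\to0$, pass to a subsequence along which $u_t$, $s$, and $\xi$ converge. The graph of $\partial\varphi$ is closed, so the limit of $-\xi$ is a certificate with the required sign.
\end{proof}

The estimates below allow both $\eta=0$ and the stated positive value of $\eta$. For deterministic algorithms we use Lemma~\ref{lem:chain}(ii). For randomized algorithms we use Lemma~\ref{lem:chain}(i), and then fix a frame on which the expected error is at least its average over frames. The threshold $d_0$ in (L) is twice the dimension that Lemma~\ref{lem:chain} requires.

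\subsection{Smooth objectives and the AdaGrad subproblem}

Let $\ell\in[\sqrt2,N+1]$ be as in~\eqref{param}. We set
\begin{gather*}
 \bk\coloneqq\min\{\kappa,\ell^2\},\qquad p\coloneqq\frac{\ell-1}{\ell+1},\qquad\alpha_i\coloneqq p^i,\qquad\omega^2\coloneqq\frac{p^{2N+2}}\ell,\\
 m\coloneqq N+1+\Big\lceil\frac\ell4\ln(100\ell)\Big\rceil,\qquad\eta\in\Big\{0,\frac{\omega^2}{400m}\Big\}.
\end{gather*}
Then $\rho\leq\omega^2/100$. Also $p^{2m}\leq\omega^2/100$, because $p\leq e^{-2/\ell}$. If $\ell=\sigma$, then $p=q\geq1/6$. If $\ell=N+1$, then $p^{2N+2}\geq1/81$. In both cases,
\begin{align}
 \omega^2\geq\frac{q^{2N}}{81\ell}.\label{omega}
\end{align}
Hence $m=\mathcal{O}(N\ln(N+1))$, and the positive value of $\eta$ satisfies $1/\eta=\mathcal{O}(mNq^{-2N})$. This gives the announced bounds on $d_0$.

Since $\sum_i\alpha_i^2\leq1/(1-p^2)\leq\ell$, it follows from~\eqref{decomp} and~\eqref{size} that the $H$-diameter of $\cC$ is at most $D\coloneqq6\sqrt{\ell+\bk}$. Either $\bk=\kappa$ or $\bk\geq\ell$, so
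\begin{align}
 \frac{\bk}{D^2}\geq\frac1{72}\cdot\frac\kappa{\ell+\kappa}.\label{ratio}
\end{align}
Define the Hilbert norm $\Phi(x)\coloneqq(\|Ax\|^2/\ell^2+\|Bx\|^2)^{1/2}$, which does not depend on the frame.

\begin{lemma}
\label{lem:gap}
We have $\Phi(v_m)^2\leq2/\ell+\omega^2/50$. Moreover, given an algorithm with output $\hat x\in\R^n$, one can choose its announcements so that, whenever it is confined,
\begin{align*}
 \Phi(x)^2+\frac1{\bk}\|x-\hat x\|_H^2\geq\Phi(v_m)^2+0.3\,\omega^2\qquad\text{for all }x\in\cC.
\end{align*}
\end{lemma}

\begin{proof}
Let $\beta_i\coloneqq(1-p)p^i=(1+p)p^i/\ell$. Then $\sum_{i\geq j}\beta_i^2=p^{2j}/\ell$ for all $j\geq0$. By~\eqref{AB},
\begin{align*}
 \Phi(v_m)^2=2\sum_{i<m}\beta_i^2+(1+\ell^{-2})p^{2m}\leq\frac2\ell+\frac{\omega^2}{50}.
\end{align*}
For every finitely supported sequence $s$ with $s_0=1$,
\begin{align*}
 \sum_{i\geq0}\beta_i\Big(\frac{s_i+s_{i+1}}\ell+s_i-s_{i+1}\Big)=\frac2\ell\sum_{i\geq0}p^i(s_i-ps_{i+1})=\frac2\ell.
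\end{align*}
Expanding the squares therefore gives
\begin{align}
 \Phi(x(s))^2=\frac2\ell+\sum_{i\geq0}\Big(\frac{s_i+s_{i+1}}\ell-\beta_i\Big)^2+\sum_{i\geq0}(s_i-s_{i+1}-\beta_i)^2.\label{pyth}
\end{align}

The closed convex set $\{x\in\R^d\times\R^d\mid\|Bx\|\leq2\}$ contains $\cC$ and does not depend on the frame. Replacing $\hat x$ with its $H$-projection onto this set does not increase its $H$-distance to any point of $\cC$. We make this replacement and announce $y_N\coloneqq B\hat x$, and $y_t\coloneqq0$ for $t<N$. Let $\Pi$ be the orthogonal projection onto $\spn\{u_{N+1},\ldots,u_m\}$. Confinement gives $\|\Pi B\hat x\|\leq2\eta\sqrt m\leq\omega/100$. The vector $w\coloneqq\sum_{i=N+1}^m\beta_iu_i$ satisfies $\|w\|^2=\omega^2-p^{2m+2}/\ell\geq0.99\,\omega^2$.

Write $x=x(s)+e$ as in~\eqref{decomp}, and let $X\coloneqq\|\Pi Bx(s)-w\|$ and $Y\coloneqq\|\Pi B(x-\hat x)\|$. By the triangle inequality,
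\begin{align*}
 X+Y\geq\|w\|-\|Be\|-\|\Pi B\hat x\|\geq0.9\,\omega,
\end{align*}
so $X^2+Y^2\geq0.4\,\omega^2$. By~\eqref{size}, $\Phi(x(s))^2\leq4/\ell+1\leq4$, and $\Phi(e)\leq\sqrt2\rho$. Together with~\eqref{pyth}, this gives
\begin{align*}
 \Phi(x)^2\geq\Phi(x(s))^2-6\rho\geq\frac2\ell+X^2-0.06\,\omega^2\geq\Phi(v_m)^2+X^2-0.08\,\omega^2.
\end{align*}
It remains to add the inequality $\|x-\hat x\|_H^2/\bk\geq Y^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}(ii)]
On the range of $J$, let
\begin{align*}
 f(x)\coloneqq\frac{L\bk}2\Phi(x)^2=\frac L2\Big(\frac{\bk}{\ell^2}\|Ax\|^2+\bk\|Bx\|^2\Big).
\end{align*}
Extend it to $\R^n$ by $f(x+z)\coloneqq f(x)+\frac L2\|z\|_H^2$ for $z$ in the $H$-orthogonal complement of this range. Since $\ell\leq\sigma$, we have $\mu/L\leq\bk/\ell^2\leq1$, so $f$ is $(\mu,L)$-regular. For $\mu=L$ it equals $\frac L2\|\cdot\|_H^2$. It carries no information on the frame.

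The minimum in the statement is always nonnegative. When the algorithm is confined, it is at least $0.15\,L\bk\omega^2$, by Lemma~\ref{lem:gap} and $f^*\leq f(v_m)$. By~\eqref{omega} and~\eqref{ratio}, this is $\Omega(\epsilon_N)$.
\end{proof}

\subsection{Lipschitz objectives}

\begin{proof}[Proof of Theorem~\ref{th:lip}]
(i) The envelope $f_\lambda(x)\coloneqq\min_z\{f(z)+\|z-x\|_H^2/(2\lambda)\}$ is $(0,1/\lambda)$-regular and satisfies $f_\lambda\leq f\leq f_\lambda+\lambda G^2/2$. Evaluating it does not involve $\cC$. Applying~\eqref{warm} to $f_\lambda$ with $k=N$ gives $f(\hat x)-f^*\leq4D^2r_N/\lambda+\lambda G^2/2$. Take $\lambda=D\sqrt{r_N}/G$.

(ii) Use the construction of the previous subsection with $\ell=N+1$ and $q=1$. Let $f\coloneqq G\sqrt{\bk}\,\Phi$, composed with the $H$-orthogonal projection onto the range of $J$. It is $G$-Lipschitz because $\bk\leq\ell^2$. When the algorithm is confined, Lemma~\ref{lem:gap} gives, for all $x\in\cC$,
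\begin{align*}
 f(x)-f^*+G\|x-\hat x\|_H
 \geq G\sqrt{\bk}\Big(\sqrt{\Phi(v_m)^2+0.3\,\omega^2}-\Phi(v_m)\Big)
 \geq G\sqrt{\bk}\cdot\frac{0.3\,\omega^2\sqrt\ell}4.
\end{align*}
The last step uses $\Phi(v_m)^2+0.3\,\omega^2\leq4/\ell$. By~\eqref{omega} and~\eqref{ratio}, the right-hand side is $\Omega(GD\sqrt{r_N})$. The left-hand side is always nonnegative, so the bound holds in expectation.
\end{proof}

\subsection{Online learning}

\begin{proof}[Proof of Theorem~\ref{th:online}(i)]
We follow the regularized leader approximately, in blocks of rounds as in \citet{garber20}. Let
\begin{align*}
 b\coloneqq\big\lceil\min\{\sqrt{2T/K},\,2\sqrt\kappa/K\}\big\rceil,\qquad\delta\coloneqq D\sqrt{b/T},\qquad\nu\coloneqq\delta/(Gb).
\end{align*}
Divide the rounds into blocks of length $b$, the last one possibly shorter. Let $g_k$ be the sum of the subgradients observed in block $k\geq1$, so that $\|\nu g_k\|_{H^{-1}}\leq\delta$. For $k\geq-1$, let $z_k$ minimize over $\cC$ the $(1,1)$-regular function
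\begin{align*}
 F_k(x)\coloneqq\frac12\|x-x_0\|_H^2+\nu\sum_{1\leq j\leq k}\ip{g_j}x.
\end{align*}
Then $\|z_k-z_{k-1}\|_H\leq\delta$. We maintain points $w_k\in\cC$ with $F_k(w_k)-F_k(z_k)\leq\delta^2$, and hence $\|w_k-z_k\|_H\leq\sqrt2\delta$, starting from $w_{-1}=w_0=x_0$. During block $k+1$, the learner plays $w_{k-1}$ and uses its $Kb$ calls to compute $w_k$. No computation is needed in the last block.

If $b^2\geq2T/K$, then FW reaches the gap $2D^2/(Kb)\leq\delta^2$. Otherwise $Kb\geq2\sqrt\kappa$. With $a\coloneqq\|z_k-z_{k-1}\|_H$, strong convexity of $F_{k-1}$ gives
\begin{align*}
 F_k(w_{k-1})-F_k(z_k)\leq\delta^2-a^2/2+\delta(\sqrt2\delta+a)\leq3\delta^2.
\end{align*}
By Fact~\ref{fact}(iii), V-FISTA started at $w_{k-1}$ then reaches the gap $6e^{-2}\delta^2\leq\delta^2$.

By induction on $k$, $\nu\sum_{j\leq k}\ip{g_j}{z_j}\leq F_k(z_k)$. Hence $\sum_k\ip{g_k}{z_k-x}\leq D^2/(2\nu)$ for all $x\in\cC$. Since $\|w_{k-2}-z_k\|_H\leq4\delta$, the regret is at most
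\begin{align*}
 \frac{D^2}{2\nu}+4GT\delta=\frac92GD\sqrt{bT}.
\end{align*}
Finally, $\sqrt{bT}=\mathcal{O}\big(\sqrt T+T\min\{N^{-1/4},\kappa^{1/4}N^{-1/2}\}\big)$, so the regret is $\mathcal{O}(R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:online}(ii)]
It suffices to prove the two terms of $R$ separately. On a segment of $H$-length $D$, linear losses with independent uniform slopes $\pm G$ force expected regret at least $GD\sqrt{T/8}$, by Khintchine's inequality.

For the second term, use the hard set with
\begin{align*}
 m\coloneqq N+1,\qquad\alpha_i\coloneqq1,\qquad\bk\coloneqq\min\{\kappa,m\},\qquad\eta\in\{0,1/(80m^2)\}.
\end{align*}
Then $\rho\leq1/(20m)$, and by~\eqref{decomp} and~\eqref{size} the $H$-diameter is at most $D\coloneqq6\sqrt m$. Let $\lambda\coloneqq\sqrt{\bk}$, $p\coloneqq(\lambda-1)/(\lambda+1)$, and $\zeta_j\coloneqq\sum_{i=0}^jp^{j-i}u_i$. The loss of round $t$ is
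\begin{align*}
 f_t(x)\coloneqq\ip{px''-x'}{\zeta_{Kt}},
\end{align*}
composed with the $H$-orthogonal projection onto the range of $J$. We have
\begin{align*}
 \|px''-x'\|=\frac{\|\lambda Bx-Ax\|}{\lambda+1}\leq\frac{\sqrt2\,\|x\|_H}{\lambda+1},\qquad
 \|\zeta_j\|\leq\frac1{\sqrt{1-p^2}}=\frac{\lambda+1}{2\sqrt\lambda}.
\end{align*}
So $f_t$ is $G$-Lipschitz with $G\coloneqq1/\sqrt{2\lambda}$. Other values of $G$ follow by scaling. With $j=Kt$, the loss telescopes:
\begin{align*}
 f_t(x(s))=\sum_{i=0}^jp^{j-i}(ps_i-s_{i+1})=p^{j+1}-s_{j+1}.
\end{align*}
Write the point played as $x_t=x(s)+e$, as in~\eqref{decomp}. Then $|f_t(e)|\leq\sqrt\lambda\rho\leq1/20$, so
\begin{align}
 f_t(x_t)-f_t(v_m)\geq1-s_{j+1}-1/20.\label{round}
\end{align}

The loss $f_t$ depends only on $u_0,\ldots,u_{Kt}$. In the setting of Lemma~\ref{lem:chain}, an algorithm can thus compute it after call $Kt$ and simulate the learner. Let it announce $y_{Kt}\coloneqq x_t''$. If it is confined, then
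\begin{align*}
 s_{j+1}\leq\ip{x_t''}{u_{j+1}}+\rho\leq\eta(\sqrt{m+1}+\rho)+\rho\leq1/10
\end{align*}
in every round, and the right-hand side of~\eqref{round} is at least $0.85$. In all cases it is at least $-1/20$, because $s_{j+1}\leq1$. Hence there is a frame, and with it a fixed sequence of losses, for which the expected regret is at least $T/2$. Since $\bk/m^2\geq r_N$,
\begin{align*}
 \frac T2=\frac{\sqrt2}{12}\,GDT\Big(\frac{\bk}{m^2}\Big)^{1/4}\geq\frac{\sqrt2}{12}\,GDT\,r_N^{1/4},
\end{align*}
which is the second term of $R$, up to a constant.
\end{proof}

\end{document}
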